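# Estimation of the Subgraph Census in Noisy Networks: Minimax Rate and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The subgraph census of order $k$ lists the densities of all induced subgraphs on $k$ vertices. For fixed $k$, it can be estimated from a noisy network on $p$ vertices at rate $1/p$. Here we determine how far this extends when $k$ grows. Suppose that a fixed number of replicates is observed, with independent edge errors whose Type I and Type II rates are known, fixed, positive, and sum to less than one. We show that the minimax risk in total variation, over all networks, is of exact order $\min\{1,k2^k/p\}$ for every $2\le k\le p$. The risk passes from $0$ to $1$ in a window of bounded width around $k=\log_2p-\log_2\log_2p$. The estimators attaining the rate are not computationally efficient. The usual moment estimator attains it for $k$ up to a small multiple of $\log p$, but under heavy noise it can diverge below the threshold. With unknown error rates, three replicates give the same rate in probability, provided that the edge density stays away from $0$ and $1$.

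## 1 Introduction

Subgraph densities are often reported as a complete table. The analyst fixes a number $k$ and records how frequently each graph on $k$ vertices occurs in the network. For $k=3$ this is the triad census (Holland and Leinhardt, 1970). Larger tables are used to compare and classify networks (Shervashidze et al., 2009; Ugander et al., 2013). Raising $k$ gives a finer description, but it also exposes the table to more measurement error. It is therefore natural to ask how large a census a noisy network can support.

Our starting point is the work of Chang, Kolaczyk and Yao (2022). In the error model of Balachandran et al. (2017), they construct moment estimators of subgraph densities with error of order $1/p$, where $p$ is the number of vertices. They treat any fixed collection of subgraphs jointly, and they use up to three replicates to learn unknown error rates. MacDonald and Kolaczyk (2026) extend this approach to dynamic networks. Lower bounds for counting a fixed subgraph are known under local privacy (Eden et al., 2023; Suppakitpaisarn et al., 2025) and under vertex sampling (Klusowski and Wu, 2018).

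For growing $k$, the general tool is the counting lemma of graph limit theory. It bounds the total variation distance between two censuses by $2^{k^2}$ times the cut distance (Lovász, 2012, Chapter 10). A noisy network determines the true one to cut distance $O_{\mathbb P}(p^{-1/2})$, so this gives consistency up to $k$ of order $\sqrt{\log p}$. We know of no earlier minimax result for a census of growing order.

Our main result is that, under independent errors with known, fixed, positive rates summing to less than one, the minimax risk in total variation is of order

$$
\min\{1,\;k2^k/p\}.
$$

Thus joint estimation over all networks extends to $k=\log_2p-\log_2\log_2p$ and no further. Changing the error rates, or collecting any fixed number of additional replicates, moves this limit by only a bounded amount.

The proof has three main parts. The first is a network in which a few vertices of a random $k$-vertex subgraph can be located from the subgraph alone. The second is an inequality showing that, to first order and up to a constant, no network is more sensitive to noise than this one. The third is a truncated bias correction that remains stable at every noise level.

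Section 2 states the problem. Section 3 gives the lower bounds, and Section 4 the matching upper bounds. Section 5 discusses limitations. All proofs are in the supplementary material that follows the references.

## 2 Notation, assumptions, and problem statement

### 2.1 Noise model

Write $[p]=\{1,\ldots,p\}$. An adjacency matrix is a symmetric $p\times p$ matrix with entries in $\{0,1\}$ and zero diagonal. The true network has a nonrandom adjacency matrix $A$. We observe $m$ independent copies of a noisy adjacency matrix $Y$.

**Assumption 1.** The entries $Y_{i,j}$, $i<j$, are independent. We have $\mathbb P(Y_{i,j}=1)=\alpha$ if $A_{i,j}=0$, and $\mathbb P(Y_{i,j}=0)=\beta$ if $A_{i,j}=1$. The numbers $\alpha,\beta>0$ and $m\ge1$ are fixed, and $\kappa=1-\alpha-\beta>0$.

The error rates are known except in Section 4.3. Put $X_{i,j}=(Y_{i,j}-\alpha)/\kappa$ for $i\ne j$, and $X_{i,i}=0$. Above the diagonal, $Z=X-A$ has independent centered entries with variance at most

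$$
s^2=\kappa^{-2}\max\{\alpha(1-\alpha),\beta(1-\beta)\}.
$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\rm F}$ for the Frobenius inner product and norm. The positive constants $c$ and $C$ may change from line to line, but never depend on $p$, $k$ or $A$.

### 2.2 Subgraph census

Let $[p]_k$ be the set of $k$-tuples of distinct vertices. For $x\in[p]_k$, let $A[x]$ be the graph on $[k]$ in which $u$ and $v$ are adjacent when $A_{x_u,x_v}=1$. We call the elements of $[k]$ *positions*.

The *census* $\mu_k(A)$ is the law of $A[x]$ for uniform $x$. With $a^{[1]}=a$ and $a^{[0]}=1-a$, its value at a graph $G$ on $[k]$ is

$$
\mu_k(A)(G)=\frac1{|[p]_k|}\sum_{x\in[p]_k}\ \prod_{u<v}A_{x_u,x_v}^{[G_{u,v}]}.\tag{1}
$$

Each coordinate is a subgraph density $C_{\mathcal V}$ in the sense of Chang et al. (2022), although our $k$ counts vertices and theirs counts vertex pairs. Our object of study is

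$$
R(p,k)=\inf_{\hat\mu}\ \sup_A\ \mathbb E\,\tfrac12\|\hat\mu-\mu_k(A)\|_1,
$$

where $\hat\mu$ ranges over estimators whose values are probability vectors. The loss is the largest error made in the frequency of any property of $k$-vertex subgraphs.

Since $\mu_k(A)$ is constant on isomorphism classes, tabulating unlabeled graphs gives the same minimax risk. By convexity, allowing randomized estimators does not change it either.

## 3 Difficulty of estimating the census

**Theorem 1.** *Let Assumption 1 hold.*

*(i) There is $c=c(\alpha,\beta,m)>0$ such that $R(p,k)\ge c\min\{1,k2^k/p\}$ for all $2\le k\le p$.*

*(ii) If $p\to\infty$ and $k2^k/p\to\infty$, then $R(p,k)\to1$.*

The example behind Theorem 1 has about $p/k$ *target* vertices. The other vertices are *anchors*, divided into a small number of types. A random $k$-vertex subgraph typically contains a bounded number of targets, and its pattern of edges reveals the type of each anchor.

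The edges from a target to the anchors then act as an address of about $k$ bits. This address confines the target to a group of about $p/(k2^k)$ vertices. The census therefore records the edge density between two such groups, and noise obscures that density by an amount of order $k2^k/p$. Once the groups are single vertices, the census records individual edges, which gives part (ii).

**Remark 1.** Using a recognizable random subgraph to address other vertices is also the idea of the de-anonymization attack of Backstrom et al. (2007). We prove recognizability by a union bound of the kind used for the asymmetry of random graphs (Erdős and Rényi, 1963).

## 4 Estimation of the census

### 4.1 Estimation with known error rates

**Theorem 2.** *Under Assumption 1, for all $2\le k\le p$ there is an estimator $\hat\mu_{\alpha,\beta}$, based on one noisy network, such that*

$$
\sup_A\mathbb E\|\hat\mu_{\alpha,\beta}-\mu_k(A)\|_1\le C\min\{1,k2^k/p\}.
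$$

*The constant $C$ depends only on a positive lower bound for $\kappa$.*

Let $k_p=\log_2p-\log_2\log_2p$, so that $k_p2^{k_p}/p\to1$. By Theorems 1 and 2, $R(p,k)\to0$ if and only if $k-k_p\to-\infty$, while $R(p,k)\to1$ if $k-k_p\to+\infty$.

The factor $k$ in Theorem 2 comes from an inequality that does not involve noise. Let $W$ be a symmetric $p\times p$ matrix with entries in $[0,1]$. Draw $x_1,\ldots,x_k$ independently and uniformly from $[p]$. Form $G$ by joining each pair $u,v$ independently with probability $W_{x_u,x_v}$, and denote the law of $G$ by $\mu_k^\circ(W)$.

For a pair $u<v$, let $H$ be the graph induced on the other $k-2$ positions, relabeled in order. Let $b_u,b_v\in\{0,1\}^{k-2}$ record the edges from $u$ and from $v$ to those positions. Define $p\times p$ matrices

$$
Q_{H,b,b'}(y,y')=\mathbb P(b_u=b,\ b_v=b'\mid H,\ x_u=y,\ x_v=y').
$$

These matrices do not depend on the choice of the pair. They describe how the census responds to a change in one entry of $W$.

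**Proposition 1.** *There is an absolute constant $C$ such that, for every $W$ and every $k\ge2$,*

$$
\mathbb E_H\sum_{b,b'}\|Q_{H,b,b'}\|_{\rm F}\le \frac{Cp\,2^k}{k}.
$$

The Cauchy–Schwarz inequality alone gives $Cp2^k$, which would lead to the rate $k^22^k/p$. The gain arises because two positions share an edge, so that only a few positions can have a full-length address at the same time.

Both of our estimators begin with a pilot network $\hat A$, fitted to the data by minimum distance in the manner of Yatracos (1985). When $2^k>p^{2/3}$, we report $\mu_k(\hat A)$. Otherwise we expand the polynomial (1) around $\hat A$ and estimate some of its terms without bias, in the spirit of Robins et al. (2008). Each term corresponds to a graph on $[k]$. We keep a term according to the size of a greedy matching in that graph, rather than according to its degree.

### 4.2 Performance of the moment estimator

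Formula (1) makes sense for any symmetric real matrix. The estimator of Chang et al. (2022), applied to every coordinate, is $\tilde\mu=\mu_k(X)$.

**Proposition 2.** *Let Assumption 1 hold.*

*(i) Fix $\eta\in(0,1)$ and put $\varrho=\max\{2,\sqrt2+2s\}$. If $\varrho^k\le p^{1-\eta}$, then $\mathbb E\|\tilde\mu-\mu_k(A)\|_1\le Ck2^k/p$, where $C=C(\alpha,\beta,\eta)$.*

*(ii) If $\alpha=\beta$ and $p+1$ is a power of two, then $\|\tilde\mu\|_1\ge\{\kappa^{-(k-1)/2}/p\}^k$ for every realization of $Y$.*

**Remark 2.** Take $\alpha=\beta>3/8$, and let $k\sim\theta\log_2p$ with $2/\log_2(1/\kappa)<\theta<1$. Along the values of $p$ in (ii), the error of $\tilde\mu$ tends to infinity, while $R(p,k)\to0$. So the unmodified moment estimator cannot give Theorem 2.

### 4.3 Estimation with unknown error rates

Given estimators $(\tilde\alpha,\tilde\beta)$, round them to the nearest point $(\bar\alpha,\bar\beta)$ of $p^{-1}\mathbb Z^2$. This is Le Cam's discretization device. We then use $\hat\mu_{\bar\alpha,\bar\beta}$, defined arbitrarily if the rounded rates violate Assumption 1.

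**Theorem 3.** *Let Assumption 1 hold. Along any sequence of networks for which $|\tilde\alpha-\alpha|+|\tilde\beta-\beta|=O_{\mathbb P}(1/p)$, and for any sequence $2\le k\le p$,*

$$
\|\hat\mu_{\bar\alpha,\bar\beta}-\mu_k(A)\|_1=O_{\mathbb P}(k2^k/p).
$$

*The rates and the census may be estimated from the same data.*

**Remark 3.** Suppose that the edge density is bounded away from $0$ and $1$. Then Theorem 3 of Chang et al. (2022) supplies rate estimators with error $O_{\mathbb P}(1/p)$ from three replicates. Their Proposition 1 does so from two replicates when one of the rates is known.

## 5 Discussion

We have determined, up to constants, the cost of independent edge noise for a census of any order. The result is a worst-case statement, and particular classes of networks may support a larger census. Rates for sparse networks, and for error rates that vary with $p$, are not addressed here.

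Our pilot estimators search over all networks, and the constants in their analysis are large. They establish what is statistically possible and are not intended for routine use. It remains open whether comparable accuracy can be reached at every noise level by an estimator from which one can sample in polynomial time.

---

# Supplementary Material

## Proof of Theorem 1

**Preliminaries.** The census of order $k-1$ is a marginal of the census of order $k$, so $R(p,k)$ is nondecreasing in $k$.

Suppose that some entries of $A$ are independent fair coins and the rest are known. Given the data, the coins remain independent. Their success probabilities lie in $[\varpi,1-\varpi]$ for some $\varpi=\varpi(\alpha,\beta,m)>0$. If $S,S'$ are independent copies of a sum of $N$ such coins, then $\mathbb E(S-S')^2\ge\varpi N$ and $\mathbb E(S-S')^4\le3N^2$. Hölder's inequality gives

$$
\mathbb E|S-S'|\ge c\sqrt N.\tag{S.1}
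$$

Draw $A$ from any prior. Let $A'$ be a conditionally independent copy of $A$, given the data and any further information that we choose to reveal. By the triangle inequality,

$$
4R(p,k)\ge\mathbb E\|\mu_k(A)-\mu_k(A')\|_1.\tag{S.2}
$$

Taking all entries to be fair coins yields $R(p,k)\ge R(p,2)\ge c/p$. This proves (i) when $k$ or $p$ is bounded. The largest $k$ with $k2^k\le p$ has $k2^k\ge p/4$. By monotonicity, it therefore suffices to prove (i) for large $k$ with $k2^k\le p$.

**The prior.** Fix $\lambda\ge1$, and let $k$ be large with $2^k\le p$. Designate $n=\lfloor\lambda p/k\rfloor$ vertices as targets. Divide the remaining vertices, the anchors, into $K=k^6$ types whose sizes differ by at most one. Define $A$ from independent fair coins as follows.

- Anchors of distinct types $\tau,\tau'$ are joined according to a single coin $\Gamma(\tau,\tau')=\Gamma(\tau',\tau)$. Anchors of the same type are not joined.
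- A target $y$ is joined to all anchors of type $\tau$ according to a single coin $\Gamma(y,\tau)$.
- Each pair of targets is joined according to its own coin. We call these the *hidden coins*.

All of $\Gamma$ is revealed.

For $x\in[p]_k$, let $\ell(x)\in([K]\cup\{*\})^k$ list the types of its vertices, with a star for each target. Let $j(x)$ be the number of stars. For uniform $x$, the law of $j(x)$ tends to Poisson$(\lambda)$ as $k\to\infty$. Any $i$ given positions are all starred with probability at most $(\lambda/k)^i$.

A labeling $\ell$ is *admissible* if its types are distinct and it has at most $k/8$ stars. An admissible labeling *fits* $G$ if $G_{u,v}=\Gamma(\ell_u,\ell_v)$ for all unstarred $u\ne v$. Call $x$ *good* if $\ell(x)$ is admissible and, for every value of the hidden coins, no other admissible labeling with at most $j(x)$ stars fits $A[x]$. Otherwise call $x$ *bad*.

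Goodness depends only on $\Gamma$, on $\ell(x)$, and on the targets in $x$. Moreover:

> **(U)** For fixed $\Gamma$, two good tuples that produce the same graph, possibly under different hidden coins, have the same labeling.

To see this, apply the definition to a tuple with the larger number of stars.

**Lemma 1.** *For uniform $x$ and random $\Gamma$, $\mathbb P(x\text{ is bad})\le Ck^{-4}$, where $C=C(\lambda)$.*

*Proof.* The labeling $\ell(x)$ is inadmissible with probability at most $k^2/K+2^k(\lambda/k)^{k/8}$.

Fix $x$ with $\ell=\ell(x)$ admissible. Fix an admissible $\ell'$ that has no more stars than $\ell$ and differs from it in $d\ge1$ positions. Let $U_1$ be the set of positions at which $\ell'$ is unstarred and differs from $\ell$. The condition on stars gives $|U_1|\ge d/2$. Let $U_2$ be the set of positions unstarred in both labelings, so that $|U_2|\ge3k/4$.

If $\ell'$ fits $A[x]$, then each pair $\{u,v\}$ with $u\in U_1$ and $v\in U_2\setminus\{u\}$ imposes the equation $A_{x_u,x_v}=\Gamma(\ell'_u,\ell'_v)$. Both sides are coins of $\Gamma$. They are the same coin only if $\ell'_u=\ell_v$, which holds for at most one $v$ for each $u$. So there are at least $|U_1|(|U_2|-2)/2\ge dk/8$ nontrivial equations.

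Each coin occurs at most once on the left and at most once on the right. Viewed as edges between coins, the equations therefore form paths and cycles. At least half of them form a forest, and equations in a forest hold independently, each with probability $1/2$. Hence they all hold with probability at most $2^{-dk/16}$. There are at most $(kK)^d$ choices of $\ell'$, and summing over $d\ge1$ completes the proof. $\square$

**Part (i).** Take $\lambda=1$ and $k2^k\le p$. Write $\mu_k=\mu^{\rm good}+\mu^{\rm bad}$ by splitting the sum in (1).

Consider a good $x$ with exactly two stars, at positions $u<v$. The *address* of a target $y$ is $(\Gamma(y,\ell_w))_{w\ne u,v}$. Let $b,b'$ be the addresses of $x_u,x_v$, and let $V_b$ be the set of targets with address $b$. Group these tuples by $(\ell,b,b')$, keeping only the groups with $b\ne b'$.

A group involves some number $N\le|V_b||V_{b'}|$ of distinct hidden coins, each for the same number of tuples. Let $\omega$ be the fraction of all tuples that belong to the group. Let $G$ be the graph they produce when their hidden coin equals one. By (U), $\mu^{\rm good}(A)(G)$ equals $\omega$ times the average of these $N$ coins, and distinct groups give distinct graphs $G$. So (S.1) yields

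$$
\mathbb E\|\mu^{\rm good}(A)-\mu^{\rm good}(A')\|_1\ge c\,\mathbb E\frac{I\{x\text{ good},\ j(x)=2,\ b\ne b'\}}{\sqrt{|V_b||V_{b'}|}}.
$$

Given $x$ with an admissible labeling and two stars, we have $\mathbb P(b=b')=2^{2-k}$ and

$$
\mathbb E|V_b|=\mathbb E|V_{b'}|=1+(n-1)2^{2-k}\le\frac{5p}{k2^k}.
$$

By Markov's inequality, both sizes are at most $20p/(k2^k)$ with conditional probability at least $1/2$. Since $\mathbb P\{j(x)=2\}\to1/(2e)$, Lemma 1 gives, for large $k$,

$$
\mathbb E\|\mu^{\rm good}(A)-\mu^{\rm good}(A')\|_1\ge ck2^k/p.\tag{S.3}
$$

It remains to show that the bad tuples cannot cancel this difference. Condition on $\Gamma$, which fixes the bad set. Let $A''$ have fresh, independent hidden coins. In the product defining $\mu^{\rm bad}(A)$, replace $A$ by $A''$ one pair of positions at a time.

To bound the step for the pair $u,v$, fix the other $k-2$ coordinates of $x$. Condition on all entries of $A$ and $A''$ incident to those vertices. Let $\theta$ be the fraction of pairs $(y,y')$ that complete $x$ to a bad tuple. These pairs split into at most $4^{k-2}$ classes according to their edges to the fixed vertices.

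A class $\mathcal C$ contributes $2|\sum_{(y,y')\in\mathcal C}(A-A'')_{y,y'}|$, divided by the number of completions, which is at least $p^2/4$. The entries in this sum are centered, and independent apart from symmetry. The absolute value of the sum therefore has expectation at most $\sqrt{2|\mathcal C|}$. By the Cauchy–Schwarz inequality, the classes together contribute at most $C2^k\sqrt\theta/p$.

Averaging, summing over the steps, and applying Lemma 1, we obtain

$$
\mathbb E\|\mu^{\rm bad}(A)-\mu^{\rm bad}(A'')\|_1\le\frac{Ck^22^k}{p}\sqrt{\mathbb P(x\text{ is bad})}\le\frac{C2^k}p.
$$

The same bound holds with $A'$ in place of $A$. With (S.2) and (S.3), this gives $4R(p,k)\ge(ck-C)2^k/p$, and (i) follows.

**Part (ii).** By monotonicity we may assume that $2^k\le p$. Fix $\lambda$ and an integer $J$. Call $x$ *exposed* if it is good, $j(x)\ge J$, and each of its targets is the only target in the network with its adjacencies to the anchors of $x$.

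The probability that $\ell(x)$ is admissible but the last condition fails is at most

$$
n2^{-k}\,\mathbb E\{j(x)2^{j(x)}\}\le n2^{-k}\,\mathbb E4^{j(x)}\le\frac{\lambda e^{3\lambda}p}{k2^k}\to0.
$$

Hence $\mathbb P(x\text{ is exposed})\to\mathbb P\{\mathrm{Poisson}(\lambda)\ge J\}$.

Let $\mathcal E=\{A[x]:x\text{ exposed}\}$. Given $\Gamma$, a graph $G$ that can belong to $\mathcal E$ determines the labeling, by (U), and then determines the targets. So the event $G\in\mathcal E$ requires at least $\binom J2$ specified hidden coins to take specified values. Its posterior probability is at most $(1-\varpi)^{\binom J2}$. Every estimator therefore satisfies

$$
\mathbb E\{\mu_k(A)(\mathcal E)-\hat\mu(\mathcal E)\}\ge\mathbb P(x\text{ is exposed})-(1-\varpi)^{\binom J2}.
$$

Letting $p\to\infty$, then $\lambda\to\infty$, and then $J\to\infty$ proves (ii). $\square$

## Proof of Proposition 1

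Put $q=2^{k-2}$.

**Step 1: few positions can be confined to small sets.** Let $t\ge1$, and let $S_{H,b}\subseteq[p]$ be any sets with $|S_{H,b}|\le tp/(kq)$. Call a pair $\{u,v\}$ *marked* if $x_u\in S_{H,b_u}$ and $x_v\in S_{H,b_v}$, where $H,b_u,b_v$ are formed from that pair. We claim that

$$
\mathbb P(\{u,v\}\text{ is marked})\le Ck^{-2}\log^2(2t).\tag{S.4}
$$

Let $J$ be the number of positions that lie in marked pairs. If $J=j\ge1$, there are a set $U$ of size $j$ and a map $\pi:U\to U$ such that $\{u,\pi(u)\}$ is marked for every $u\in U$.

Fix $(U,\pi)$ and condition on the graph induced outside $U$, which is independent of $(x_u)_{u\in U}$. That graph has $2^{j(k-1)-\binom j2}$ completions to a graph on $[k]$. For each completion, the marking conditions confine every $x_u$, $u\in U$, to a specified set of probability at most $t/(kq)$. Therefore

$$
\mathbb P(J=j)\le\binom kj j^j\Big(\frac{2t}k\Big)^j2^{-\binom j2}\le(2et)^j\,2^{-\binom j2}.
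$$

This is at most $2^{-j}$ once $j\ge1+2\log_2(4et)$, so $\mathbb EJ^2\le C\log^2(2t)$. At most $J^2$ pairs are marked, and all pairs are equally likely to be marked. This proves (S.4).

**Step 2: weights.** Fix a pair $u,v$ and a level $a\in\{1,\frac12,\frac14,\ldots\}$. Now set

$$
S_{H,b}=\{y:\mathbb P(b_u=b\mid H,x_u=y)>a/2\},\qquad t_b=\frac{kq|S_{H,b}|}p,\qquad w_b=(1+t_b)^{1/4}.
$$

Let $\mathcal F$ be generated by $H$ and $(x_w)_{w\ne u,v}$. Given $\mathcal F$, the variables $(x_u,b_u)$ and $(x_v,b_v)$ are independent and identically distributed. Define

$$
\zeta=\mathbb E\big[I\{x_u\in S_{H,b_u}\}/w_{b_u}\mid\mathcal F\big],\qquad \zeta_l=\mathbb P(x_u\in S_{H,b_u},\ t_{b_u}\le2^l\mid\mathcal F).
$$

Apply (S.4) with $t=2^l$, replacing each set with $t_b>2^l$ by the empty set. This gives $\mathbb E\zeta_l^2\le C(l+1)^2/k^2$. Since $\zeta\le\sum_{l\ge0}2^{-(l-1)/4}\zeta_l$, Minkowski's inequality yields

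$$
\mathbb E\zeta^2\le C/k^2.\tag{S.5}
$$

By definition, $\mathbb P(b_u=b,\ x_u\in S_{H,b}\mid H)\ge a|S_{H,b}|/(2p)$. Hence $\sum_bt_b/w_b\le(2kq/a)\,\mathbb E(\zeta\mid H)$. As $w_b^3\le1+t_b/w_b$, Jensen's inequality gives

$$
\sum_bw_b\le q\{1+2k\,\mathbb E(\zeta\mid H)/a\}^{1/3}.
$$

A second application of Jensen's inequality, with (S.5), shows that

$$
\mathbb E\Big(\sum_bw_b\Big)^2\le Cq^2a^{-2/3}.\tag{S.6}
$$

**Step 3: summation over levels.** Let $Q^a_{H,b,b'}$ retain the entries of $Q_{H,b,b'}$ that lie in $(a/2,a]$, and be zero elsewhere. A joint probability is at most each of its marginals, so this matrix is supported on $S_{H,b}\times S_{H,b'}$. Consequently

$$
\sum_{b,b'}\frac{\|Q^a_{H,b,b'}\|_{\rm F}^2}{w_bw_{b'}}\le ap^2\,\mathbb E\bigg[\frac{I\{x_u\in S_{H,b_u},\,x_v\in S_{H,b_v}\}}{w_{b_u}w_{b_v}}\,\bigg|\,H\bigg]=ap^2\,\mathbb E(\zeta^2\mid H).
$$

Apply the Cauchy–Schwarz inequality, first over $(b,b')$ and then over $H$. By (S.5) and (S.6),

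$$
\mathbb E_H\sum_{b,b'}\|Q^a_{H,b,b'}\|_{\rm F}\le p\sqrt a\,\Big\{\mathbb E\Big(\sum_bw_b\Big)^2\cdot\mathbb E\zeta^2\Big\}^{1/2}\le\frac{Cpq\,a^{1/6}}k.
$$

Summing over $a$ proves the proposition. $\square$

## Three useful lemmas

From now on $k2^k\le p$, so that $k^2\le p$ and $k\le p/2$.

A *hybrid* is a vector defined as in (1), except that each pair of positions has its own factor. The pair $u,v$ *carries $B$* if its factor is $B_{x_u,x_v}^{[G_{u,v}]}$. It *carries the increment $D$* if its factor is $(2G_{u,v}-1)D_{x_u,x_v}$. The identity

$$
(a+d)^{[g]}=a^{[g]}+(2g-1)d\tag{S.7}
$$

expands $\mu_k(B+D)$ as a sum of hybrids. Let $L(Z)$ be the part of $\mu_k(A+Z)$ that is linear in $Z$.

**Lemma 2.** *(i) $\mathbb E\|L(Z)\|_1\le Csk2^k/p$.*

*(ii) Let $F$ be a nonempty set of pairs spanning $v$ positions. Let $T$ be a hybrid in which the pairs of $F$ carry the increment $Z$ and all other pairs carry nonrandom adjacency matrices. Then*

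$$
\mathbb E\|T\|_1\le(\sqrt2s)^{|F|}\bigg\{\frac{v!\,2^{v(k-v)+\binom v2}}{(p-k)^v}\bigg\}^{1/2}.
$$

*Proof.* (i) The vector $L(Z)$ is a sum of $\binom k2$ hybrids, one for each pair. In each of them, a triple $(H,b,b')$ indexes two coordinates, of the form $\pm\langle Z,\psi\rangle$. Since $|[p]_k|\ge p^k/2$, we have $0\le\psi\le2p^{-2}\,\mathbb P(H)Q_{H,b,b'}$ entrywise, where $W=A$. Now use $\mathbb E|\langle Z,\psi\rangle|\le\sqrt2s\|\psi\|_{\rm F}$ and Proposition 1.

(ii) Fix $x$ outside the positions of $F$. There are at least $(p-k)^v$ completions. They split into at most $2^{v(k-v)+\binom v2-|F|}$ classes, according to the values of the adjacency matrices on the pairs outside $F$.

Before division by the number of completions, a class $\mathcal C$ contributes $2^{|F|}|\sum_{x\in\mathcal C}Z_F(x)|$, where $Z_F(x)$ is the product of the entries of $Z$ along $F$. Two such products are orthogonal unless they use the same set of vertices. Hence $\mathbb E|\sum_{x\in\mathcal C}Z_F(x)|\le s^{|F|}\sqrt{v!\,|\mathcal C|}$. The Cauchy–Schwarz inequality over the classes finishes the proof. $\square$

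A *test* is a finite list $\psi=(\psi_i)$ of $p\times p$ matrices. We write $|\psi_i|$ for the entrywise absolute value.

**Lemma 3.** *For any finite, nonrandom family $\Psi$ of tests, there is an adjacency matrix $\hat A=\hat A(Y)$ with the following property. With probability at least $1-1/p$, the matrix $\Delta=A-\hat A$ satisfies*

$$
\sum_i|\langle\Delta,\psi_i\rangle|\le C\sum_i\|\psi_i\|_{\rm F}+C\Big\|\sum_i|\psi_i|\Big\|_{\rm F}\sqrt{\log(p|\Psi|)}\quad\text{for all }\psi\in\Psi.\tag{S.8}
$$

*Proof.* We use the bounded differences inequality (McDiarmid, 1989). If changing the $e$th of the independent arguments of $f$ changes $f$ by at most $c_e$, then $\mathbb P(f>\mathbb Ef+t)\le\exp(-2t^2/\sum_ec_e^2)$.

For $f=\sum_i|\langle Z,\psi_i\rangle|$, we have $\mathbb Ef\le\sqrt2s\sum_i\|\psi_i\|_{\rm F}$ and $\sum_ec_e^2\le4\kappa^{-2}\|\sum_i|\psi_i|\|_{\rm F}^2$. By a union bound, with probability at least $1-1/p$ the matrix $X-A$ satisfies (S.8), with a constant $C_0$ depending only on a lower bound for $\kappa$.

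Let $\hat A$ be any adjacency matrix for which $X-\hat A$ satisfies (S.8) with constant $C_0$, and let $\hat A=0$ if there is none. The triangle inequality gives the claim with $C=2C_0$. $\square$

The next lemma shows that the pilot's errors on disjoint pairs multiply, whatever the other pairs carry. The sampling step in its proof resembles Levin's (1987) proof of Yao's XOR lemma.

**Lemma 4.** *Let $2^k\le p^{2/3}$. There is an adjacency matrix $\hat A=\hat A(Y)$ for which the following holds with probability at least $1-1/p$. Every hybrid that carries the increment $\Delta=A-\hat A$ on $13$ disjoint pairs, and adjacency matrices on all other pairs, has $\ell_1$ norm at most $Cp^{-13/12}$.*

*Proof.* Put $n=\lfloor p^{1/3}\rfloor$ and $h=\lfloor\sqrt n\rfloor$. Set $\varepsilon_0=1$, and for $1\le r\le13$ define

$$
\varepsilon_r=\max\Big|\mathbb E\prod_{i=1}^r\Delta_{y_{2i-1},y_{2i}}\prod_{u=1}^{2r}f_u(y_u)\ {\prod_{u<v}}'B_{u,v}(y_u,y_v)\Big|.
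$$

Here $\Delta$ is held fixed, and the $y_u$ are independent and uniform on sets $I_u\subseteq[p]$ of size $n$. The primed product omits the pairs $\{2i-1,2i\}$. The maximum is over the sets $I_u$ and all $\{0,1\}$-valued functions $f_u$ and $B_{u,v}$.

Write $z_i=(y_{2i-1},y_{2i})$, and let $g(z_1,\ldots,z_r)$ be the integrand with the factor $\Delta_{z_1}$ removed. Draw $h$ independent copies of each of $z_2,\ldots,z_r$. Let $\psi(z_1)$ be the average of $g$ over all $h^{r-1}$ combinations of these copies, and set $\psi=0$ outside $I_1\times I_2$.

The matrix $\psi$ is determined by $r$, by $I_1$ and $I_2$, and by the following values in $\{-1,0,1\}$:

- $f_1$ on $I_1$ and $f_2$ on $I_2$;
- the $f_u$, the $B_{u,v}$ and $\Delta$ at the sampled points;
- $B_{1,u}$ and $B_{2,u}$ between $I_1$ or $I_2$ and the sampled points.

There are $O(nh)$ such values. So $\psi$ lies in a nonrandom family $\Psi$ with $\log|\Psi|\le C(n\log p+nh)\le Cnh$. Take $\hat A$ from Lemma 3 for this family, each test consisting of one matrix. On the event (S.8), every such $\psi$ satisfies

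$$
|\mathbb E_{z_1}\Delta_{z_1}\psi(z_1)|^2\le\frac{Ch}n\,\mathbb E_{z_1}\psi(z_1)^2\le\frac Ch\,\mathbb E_{z_1}\psi(z_1)^2.
$$

Now average over the sample. By Jensen's inequality, the left side is then at least the square of the expectation in the definition of $\varepsilon_r$.

On the right, expand $\psi^2$ as an average over two combinations. For $J\subseteq\{2,\ldots,r\}$, the two combinations agree exactly on $J$ in a fraction at most $h^{-|J|}$ of cases. Each such case contributes

$$
\mathbb E\big[\{\mathbb E(g\mid z_1,(z_i)_{i\in J})\}^2\big]\le\varepsilon_{r-1-|J|}^2.
$$

The inequality holds because fixing one argument of $B_{u,v}$ turns it into a function of a single vertex. Thus

$$
\varepsilon_r^2\le C\sum_{j=0}^{r-1}h^{-1-j}\varepsilon_{r-1-j}^2.
$$

By induction $\varepsilon_r^2\le Ch^{-r}$. In particular, $\varepsilon_{13}\le Cp^{-13/12}$.

Finally, take a hybrid as in the statement. Let $U$ be the set of $26$ matched positions, and fix $x$ outside $U$. For each $u\in U$, the available vertices split into at most $2^k$ cells, according to their entries in the matrices carried by the pairs $\{u,w\}$, $w\notin U$. Cut the cells into pieces of size at most $n$, using at most $p/n+2^k\le2p/n$ pieces in all.

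Choose one piece for each $u\in U$, and a graph on $U$. The corresponding sum has absolute value at most $n^{26}\varepsilon_{13}$. Here the $f_u$ are the indicators of the pieces, and distinctness of the vertices is enforced by the $B_{u,v}$ and by the zero diagonal of $\Delta$. The norm of the hybrid is therefore at most $2^{\binom{26}2}(2p)^{26}(p-k)^{-26}\varepsilon_{13}\le C\varepsilon_{13}$. $\square$

## Proof of Theorem 2

We may assume that $k2^k\le p$ and that $p$ is large, since the claim is otherwise trivial. We always replace an estimator by a probability vector nearest to it in $\ell_1$. This at most doubles the error, and it bounds the error by $2$. The failure event of Lemma 3 or Lemma 4 then contributes at most $2/p$ to the risk, so we work on its complement.

**Case 1: $2^k>p^{2/3}$.** We use Maurey's sampling method (Pisier, 1981). For colorings $\chi_l,\chi'_l:[p]\to\{0,1\}^{k-2}$, $1\le l\le k^2$, define a test indexed by $(b,b')$ by

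$$
\psi_{b,b'}(y,y')=\frac1{k^2}\sum_{l=1}^{k^2}I\{\chi_l(y)=b,\ \chi_l'(y')=b'\}.
$$

The family $\Psi$ of these tests has $\log|\Psi|\le2k^3p$, and each test has $\|\sum_{b,b'}\psi_{b,b'}\|_{\rm F}=p$. Take $\hat A$ from Lemma 3 and report $\mu_k(\hat A)$.

Fix any $W$ and $H$. Draw $(x_w)_{w\ne u,v}$ from its conditional law given $H$. Then draw all bits $\chi(y)_w$ and $\chi'(y)_w$ independently, with success probabilities $W_{y,x_w}$. Taking $k^2$ independent repetitions of this experiment produces a random member of $\Psi$ with

$$
\mathbb E\psi_{b,b'}=Q_{H,b,b'},\qquad\sum_{b,b'}\mathbb E\|\psi_{b,b'}-Q_{H,b,b'}\|_{\rm F}^2\le p^2/k^2.
$$

Average (S.8) over this random test. Jensen's inequality and the Cauchy–Schwarz inequality give

$$
\sum_{b,b'}|\langle\Delta,Q_{H,b,b'}\rangle|\le C\sum_{b,b'}\|Q_{H,b,b'}\|_{\rm F}+\frac{Cp2^k}k+C(kp)^{3/2}.
$$

This holds for all $W$ and $H$ simultaneously, so we may apply it to $W_t=\hat A+t\Delta$ for $0\le t\le1$. The product rule and Proposition 1 yield

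$$
\Big\|\frac{d}{dt}\mu_k^\circ(W_t)\Big\|_1\le\frac{k^2}{p^2}\,\mathbb E_H\sum_{b,b'}|\langle\Delta,Q_{H,b,b'}\rangle|\le\frac{Ck2^k}p+\frac{Ck^{7/2}}{\sqrt p}.
$$

The first term dominates, because $2^k>p^{2/3}$ and $k\le\log_2p$. For every adjacency matrix $B$, comparing sampling with and without replacement gives $\|\mu_k^\circ(B)-\mu_k(B)\|_1\le k^2/p$. Integrating over $t$ settles this case.

**Case 2: $2^k\le p^{2/3}$.** We first turn one observed network into two noisier, independent ones. This is an instance of simulation from a binary channel, as in Kairouz et al. (2015).

For $a\in\{0,1\}$, let $P_a$ be the law of two independent coins with success probability $\frac12+(2a-1)\gamma$. Since $|X_{i,j}|\le1/\kappa$, the measure $X_{i,j}P_1+(1-X_{i,j})P_0$ is a probability measure when $\gamma=\gamma(\kappa)>0$ is small. A draw from it has unconditional law $P_{A_{i,j}}$. Drawing independently for all $i<j$ gives two independent replicates with both error rates equal to $\frac12-\gamma$.

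Compute the pilot $\hat A$ of Lemma 4 from the first replicate, and condition on it. For the rest of this proof, $X$, $Z$ and $s$ refer to the second replicate.

*The estimator.* For a set $F$ of pairs of positions, let $\mu_F(D)$ be the hybrid that carries the increment $D$ on $F$ and carries $\hat A$ elsewhere. By (S.7), $\mu_k(\hat A+D)=\sum_F\mu_F(D)$.

Order the pairs of positions. Build a matching $M(F)$ by scanning $F$ in this order, accepting each pair that is disjoint from those already accepted, and stopping after $14$ acceptances. Our estimator is

$$
\check\mu=\sum_{F:\,|M(F)|\le13}\mu_F(X-\hat A).
$$

*Decomposition of the error.* Let $M$ be a matching with $|M|\le14$. Call a pair outside $M$ *free* if it meets an earlier pair of $M$, or if $|M|=14$ and it comes after all pairs of $M$. Then $M(F)=M$ exactly when $F$ consists of $M$ and some free pairs. Hence

$$
T_M(B)=\sum_{F:\,M(F)=M}\mu_F(B-\hat A)
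$$

is a single hybrid. It carries the increment $B-\hat A$ on $M$, carries $B$ on the free pairs, and carries $\hat A$ on the rest.

Let $T'_M(Z)$ be the part of $T_M(A+Z)$ that is linear in $Z$. Since $\sum_MT_M=\mu_k$, we have $\sum_MT'_M(Z)=L(Z)$. Therefore

$$
\begin{aligned}
\check\mu-\mu_k(A)=L(Z)&+\sum_{|M|\le13}\{T_M(A+Z)-T_M(A)-T'_M(Z)\}\\
&-\sum_{|M|=14}\{T_M(A)+T'_M(Z)\}.
\end{aligned}\tag{S.9}
$$

By Lemma 2(i), $\mathbb E\|L(Z)\|_1\le Ck2^k/p$.

*The first sum in (S.9).* It has at most $Ck^{26}$ summands. Each expands into hybrids that carry the increment $Z$ on a set $F$ of at least two pairs, spanning $v\ge3$ positions. Every pair of $F$ meets one of the at most $26$ positions of $M$. So $|F|\le26v$, and there are at most $\binom kv2^{26v}$ such sets $F$.

By (S.7), each of the at most $13$ remaining increments $\Delta$ is the difference between the factors for $A$ and for $\hat A$. Lemma 2(ii) therefore applies. Using $\binom kv\sqrt{v!}\le k^v$, the expected norm of the first sum is at most

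$$
Ck^{26}\sum_{v\ge3}\Big(\frac{Ck^22^k}p\Big)^{v/2}\le Ck^{29}\Big(\frac{2^k}p\Big)^{3/2}\le\frac{C2^k}p.
$$

Here we used $2^k/p\le p^{-1/3}$ and $k\le\log_2p$.

*The second sum in (S.9).* It consists of at most $k^{30}$ hybrids. Each carries the increment $\Delta$ on $13$ disjoint pairs, an increment $\Delta$ or $Z$ on at most two further pairs, and adjacency matrices elsewhere.

Both $\Delta$ and $Z$ are linear combinations of at most four adjacency matrices, with bounded coefficients. By (S.7), the increment of an adjacency matrix $B$ is the difference between the factors for $B$ and for the zero matrix. So each of these hybrids is a bounded linear combination of hybrids covered by Lemma 4. That lemma holds for all adjacency matrices at once, so their dependence on $Z$ does not matter. The second sum thus has norm at most $Ck^{30}p^{-13/12}\le C/p$.

Adding the three bounds completes the proof. $\square$

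## Proof of Proposition 2

(i) We may assume that $p$ is large, so that $k2^k\le p$. Expand $\mu_k(A+Z)-\mu_k(A)$ by (S.7). Lemma 2(i) bounds the linear part. Summing Lemma 2(ii) over the sets $F$ that span $v\ge3$ positions gives at most

$$
k^v\bigg\{\frac{2^{k-v}(\sqrt2+2s)^{v-1}}{p-k}\bigg\}^{v/2}.
$$

For $3\le v\le4/\eta$, this is at most $Ck^v(2^k/p)^{v/2}\le C2^k/p$. For $v>4/\eta$, it is at most $(2k^2p^{-\eta})^{v/2}$, and these terms sum to $O(1/p)$.

(ii) When $\alpha=\beta$, we have $1-2X_{i,j}=\pm1/\kappa$ for $i\ne j$. Writing $|G|$ for the number of edges of $G$,

$$
\sum_G(-1)^{|G|}\tilde\mu(G)=\binom pk^{-1}\sum_{S\subseteq[p],\,|S|=k}\ \prod_{\{i,j\}\subseteq S}(1-2X_{i,j}).
$$

Each product equals $\pm\kappa^{-\binom k2}$. The number $\binom pk$ of products is odd, because $p+1$ is a power of two. The left side therefore has absolute value at least $\kappa^{-\binom k2}p^{-k}$, and so does $\|\tilde\mu\|_1$. $\square$

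## Proof of Theorem 3

By averaging over the auxiliary randomization, we may take each $\hat\mu_{\alpha',\beta'}$ to be a function of $Y$ alone.

Fix $\epsilon>0$. For some $K$ and all large $p$, with probability at least $1-\epsilon$ the point $(\bar\alpha,\bar\beta)$ lies within $K/p$ of $(\alpha,\beta)$ in each coordinate. There are at most $(2K+1)^2$ such lattice points.

Let $(\alpha',\beta')$ be one of them. Let $\mathbb P'$ be the law of $Y$ under these rates and the same $A$. Since $\alpha,\beta\in(0,1)$, independence gives

$$
\mathbb E'\big(d\mathbb P/d\mathbb P'\big)^2\le(1+CK^2/p^2)^{\binom p2}\le e^{CK^2}.
$$

Apply Theorem 2 and Markov's inequality under $\mathbb P'$, and then the Cauchy–Schwarz inequality. For every $t>0$,

$$
\mathbb P\big\{\|\hat\mu_{\alpha',\beta'}-\mu_k(A)\|_1>tk2^k/p\big\}\le\big(Ce^{CK^2}/t\big)^{1/2}.
$$

For large $t$, the sum of these bounds over the lattice points is less than $\epsilon$. This proves the theorem. $\square$
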